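# How Many Jumps Does Global k-Means Need? Tight Bounds for One Step from an Optimal Partition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hansen, Ngai, Cheung and Mladenović (2005) showed that adding one center to the centroids of an optimal $(M-1)$-partition and applying k-means may miss the optimal $M$-partition. They concluded that jump moves seem to be needed. We determine how many. Suppose that up to $t$ old centroids may be relocated when the new center is added, that all new positions are chosen in the best way in $\mathbf R^d$, and that k-means is then applied. The worst relative excess over the optimal sum-of-squares, over all $M$ and all data sets with repeated points allowed, is $\Theta(1/t)$ on the line and $\Theta(1/\sqrt t)$ in every dimension $d\ge2$, with absolute constants. We also show that if every stage of global k-means ends with a fixed (large) number of best centroid-to-entity jumps, each followed by k-means, then all its partitions are within a factor 36 of optimal.

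**Keywords:** Clustering; Minimum sum-of-squares; Global k-means; j-means; Worst-case analysis.

## 1. Introduction

The number of clusters in a data set is seldom known beforehand. One therefore usually solves a clustering problem for several consecutive numbers of clusters, and it is tempting to obtain each solution by a small change to the previous one. We study how small that change can be for the minimum sum-of-squares criterion.

Let $X$ consist of $N$ entities located at points of $\mathbf R^d$. Entities may coincide, but we assume that they occupy at least $M\ge 2$ distinct points. The *error* $\sigma^2(C)$ of a cluster $C$ is the sum of squared distances from its entities to its centroid. For a finite list $Z$ of centers let

$$f(Z)=\sum_{x\in X}\operatorname{dist}(x,Z)^2,\qquad f_k=\min_{|Z|=k}f(Z).$$

Thus $f_k$ is the total error of an optimal $k$-partition.

An iteration of *k-means* allocates every entity to a nearest center and then moves every center to the centroid of its cluster. Ties may be broken in any way that keeps coincident entities together. A center with an empty cluster stays where it is, since relocating it would be a jump. Iterations never increase $f$. They stop when no center moves, and $Z$ is then called *stable*.

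*Global k-means* (Likas, Vlassis and Verbeek 2003) passes from $M-1$ to $M$ clusters by trying each entity as an additional center, applying k-means and keeping the best result. Hansen et al. (2005) proved that for $M\ge3$ this step can fail to be optimal, even if the $(M-1)$-partition is optimal and the new center may be anywhere in $\mathbf R^d$. They end by observing that *jumps*, the relocations of centroids used in j-means (Hansen and Mladenović 2001), seem necessary if the new center is to have more than a local effect.

To make this observation quantitative, let $Z^*$ be the centroids of an optimal $(M-1)$-partition. A *$t$-jump extension* of $Z^*$ is obtained by deleting $j\le t$ of these centroids and adding $j+1$ arbitrary points of $\mathbf R^d$. Let $\varepsilon_d(t)$ be the least $\varepsilon$ such that, for all $X\subset\mathbf R^d$, $M$ and $Z^*$, k-means started from some $t$-jump extension reaches an error of at most $(1+\varepsilon)f_M$. The theorem of Hansen et al. gives $\varepsilon_d(0)>0$.

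This paper has two aims:

(i) to determine $\varepsilon_d(t)$ up to absolute constants for all $t$ and $d$;

(ii) to show that, when no optimal partition is given, a bounded number of j-means moves per stage makes global k-means a constant-factor approximation.

Section 2 reviews related work. Section 3 compares stable and optimal centers. Section 4 proves the upper bounds on $\varepsilon_d(t)$ and states the main theorem. Section 5 deals with (ii), and Section 6 concludes. The examples that give the lower bounds are analyzed in the Appendix.

## 2. Some Related Results

Four lines of work are close to our question.

(i) *Well-separated data.* Ostrovsky, Rabani, Schulman and Swamy (2012) showed that variants of k-means do well when $f_{M-1}$ is much larger than $f_M$. Lemma 1 below is in their spirit. Awasthi, Blum and Sheffet (2010) gave an approximation scheme when $f_{M-1}\ge(1+\beta)f_M$. Under the related condition of $\beta$-distribution stability, Cohen-Addad and Schwiegelshohn (2017) showed that local search exchanging $O(\varepsilon^{-3}\beta^{-1})$ centers at a time has ratio $1+O(\varepsilon)$ for k-median, with a similar polynomial bound for sum-of-squares. This is the closest precedent for our upper bound. The critical case for us is $\beta\approx\varepsilon$, where that number is of order $\varepsilon^{-4}$. We obtain $\varepsilon^{-2}$, for a single exchange followed by k-means, and prove that this is best possible. The idea of counting badly served optimal clusters comes from the last two papers.

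(ii) *Consistent clustering.* When entities arrive or leave, one may wish to keep a good solution while changing few centers. Fichtenberger, Lattanzi, Norouzi-Fard and Svensson (2021) pair the well-separated centers of two solutions and change only the others, at a constant loss. See also Bhattacharya, Costa and Farokhnejad (2024), and Chan, Jiang, Wu and Zhao (2025) for a ratio $1+\varepsilon$. Proposition 2 uses a pairing of this kind.

(iii) *Local search.* A solution that no single jump improves has bounded ratio (Arya et al. 2004; Kanungo et al. 2004). For one given $M$, few random jumps after k-means++ seeding suffice (Lattanzi and Sohler 2019; Choo, Grunau, Portmann and Rozhoň 2020).

(iv) *Nested solutions.* Mettu and Plaxton (2003) construct centers that are never moved and are within a constant factor of optimal for all $M$ at once. Kozma (2026) determines the price of such nesting for k-center.

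We know of no earlier lower bound on $\varepsilon_d(t)$ for general $t$. Such a bound must control the whole run of k-means from $t+1$ arbitrarily placed centers.

## 3. Stable Centers and Optimal Centroids

Fix an optimal $M$-partition $O_1,\dots,O_M$, with centroids $m_i$ and sizes $n_i$. Put

$$F=f_M,\qquad \Delta=f_{M-1}-f_M>0,\qquad R_i=\min_{j\ne i}\|m_i-m_j\|.$$

Merging two clusters yields an $(M-1)$-partition, so

$$\frac{n_in_j}{n_i+n_j}\|m_i-m_j\|^2\ge\Delta\quad(i\neq j),\qquad n_iR_i^2\ge\Delta. \tag{1}$$

**Lemma 1** *Let $\lambda<1$, and suppose $\|y_i-m_i\|+\|y_j-m_j\|\le\lambda\|m_i-m_j\|$ for all $i\ne j$. Then $y_1,\dots,y_M$ are distinct, and one iteration of k-means from them gives an error of at most $\left(\frac{1+\lambda}{1-\lambda}\right)^2F$.*

*Proof.* Distinctness follows from the triangle inequality. If $x\in O_i$ is allocated to $y_j$ with $j\ne i$, then

$$\|x-m_j\|\le\|x-y_i\|+\|y_j-m_j\|\le\|x-m_i\|+\lambda\big(\|x-m_i\|+\|x-m_j\|\big).$$

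Hence $\|x-m_j\|\le\frac{1+\lambda}{1-\lambda}\|x-m_i\|$. The centroid of the cluster of $y_j$ serves that cluster at least as well as $m_j$ does. □

Now let $Z$ have at most $M$ centers and put $G=f(Z)\ge F$. Let $z_i$ be a center of $Z$ nearest to $m_i$, and let $\rho_i=\|z_i-m_i\|$. For $x\in O_i$ we have $\rho_i\le\|x-m_i\|+\operatorname{dist}(x,Z)$. Minkowski's inequality gives

$$\sum_i n_i\rho_i^2\le(\sqrt F+\sqrt G)^2\le4G. \tag{2}$$

If $Z$ is stable, one factor $\rho_i$ can be replaced by $R_i$ for all but a few indices.

**Lemma 2** *If $Z$ is stable, there is a set $S$ of at most $128G/\Delta$ indices such that*

$$\sum_{i\notin S}n_i\rho_iR_i\le12G,\qquad\sum_{i\notin S}\frac{\rho_i}{R_i}\le\frac{12G}{\Delta}.$$

*Proof.* Put $i$ in $S$ if $\rho_i>R_i/4$, or if the open ball of radius $R_i/2$ about $m_i$ contains at least two centers. By (1) and (2), at most $64G/\Delta$ indices are of the first kind. The $M$ balls are disjoint and there are at most $M$ centers. So the balls with at least two centers are no more numerous than those with none, which are of the first kind. This bounds $|S|$.

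Let $i\notin S$ and let $C$ be the cluster of $z_i$. Stability gives $\sum_{x\in C}(x-z_i)=0$, while $\sum_{x\in O_i}(x-z_i)=n_i(m_i-z_i)$. Therefore

$$n_i\rho_i\le\sum_{x\in O_i\setminus C}\|x-z_i\|+\sum_{x\in C\setminus O_i}\|x-z_i\|.$$

Write $u=\|x-m_i\|$ and $\delta=\operatorname{dist}(x,Z)$.

If $x\in O_i\setminus C$, its center is outside the ball, so $u+\delta\ge R_i/2$. Then $\|x-z_i\|\le u+R_i/4\le(3u+\delta)/2$, and

$$R_i\|x-z_i\|\le(u+\delta)(3u+\delta)\le5u^2+3\delta^2.$$

If $x\in C\setminus O_i$, then $x$ is at least as close to another optimal centroid as to $m_i$, so $u\ge R_i/2$. Hence $\delta=\|x-z_i\|\ge R_i/4$ and $R_i\|x-z_i\|\le4\delta^2$.

The centers $z_i$ with $i\notin S$ are distinct. Summing gives $\sum_{i\notin S}n_i\rho_iR_i\le5F+7G\le12G$. The second inequality follows from (1). □

## 4. One Step from an Optimal Partition

In this section $Z=Z^*$, which is stable, and $G=f_{M-1}=F+\Delta$. We begin with the step of global k-means itself.

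**Proposition 1** *There is an entity whose addition to $Z^*$ leads k-means to an error of at most $225F$.*

*Proof.* If $G\le225F$, any entity will do. Otherwise $F<\Delta/224$, and (2) gives

$$\sum_i n_i\rho_i^2\le\frac{\sqrt G+\sqrt F}{\sqrt G-\sqrt F}\,\Delta\le\frac87\Delta.$$

Number the clusters so that $n_1\rho_1^2$ is the largest term. Any other term is at most $4\Delta/7$, and any two other terms sum to at most $16\Delta/21$.

Let $y_1$ be an entity of $O_1$ nearest to $m_1$, so that $n_1\|y_1-m_1\|^2\le F$. Let $y_i=z_i$ for $i\ge2$. By the Cauchy–Schwarz inequality and (1), for $i\ne j$,

$$\big(\|y_i-m_i\|+\|y_j-m_j\|\big)^2\le\Big(\frac1{n_i}+\frac1{n_j}\Big)\frac{16}{21}\Delta\le\Big(\frac78\Big)^2\|m_i-m_j\|^2.$$

Apply Lemma 1 with $\lambda=7/8$. Since $y_2,\dots,y_M$ are distinct, they form all of $Z^*$. □

**Proposition 2** *If $(t+2)\Delta\ge880G$, then one iteration of k-means from some $t$-jump extension gives an error of at most*

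$$\Big(1+\frac{440\,G}{(t+2)\Delta}\Big)F.$$

*Proof.* If $M\le t+1$, all centers can be replaced by the optimal ones. So let $M\ge t+2$. By Lemma 2,

$$\sum_i\min\{\rho_i/R_i,\,1/4\}\le44G/\Delta.$$

Take $y_i=m_i$ for the $t+1$ indices with largest $\rho_i/R_i$, and $y_i=z_i$ for the others. Put $\eta=44G/((t+2)\Delta)\le1/20$. The latter indices satisfy $\rho_i/R_i\le\eta$. So Lemma 1 applies with $\lambda=2\eta$, and its factor is at most $1+10\eta$. Moreover, $M-t-1$ distinct old centroids are kept. □

On the line one can do better, by changing a single run of consecutive centroids.

**Proposition 3** *If $d=1$, some $t$-jump extension $H$ satisfies $f(H)\le F+60(F+G)/(t+1)$.*

*Proof.* Sort the entities. Optimal clusters consist of consecutive entities (Fisher 1958). Let $w(\alpha,\beta)$ be the error of $\{x_{\alpha+1},\dots,x_\beta\}$, with $w(\alpha,\alpha)=0$. We use the quadrangle inequality (Wu 1991; Grønlund et al. 2017):

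$$w(\alpha,\beta')+w(\alpha',\beta)\le w(\alpha,\beta)+w(\alpha',\beta')\qquad(\alpha\le\alpha'\le\beta'\le\beta).$$

We first derive its standard consequence that optimal partitions interlace. For a nondecreasing vector $\alpha=(0=\alpha_0,\dots,\alpha_M=N)$ let $W(\alpha)=\sum_i w(\alpha_{i-1},\alpha_i)$. The inequality gives $W(\alpha\wedge\alpha')+W(\alpha\vee\alpha')\le W(\alpha)+W(\alpha')$ for the coordinatewise minimum and maximum.

Let $0=\beta_0<\dots<\beta_{M-1}=N$ describe the clusters $C_1,\dots,C_{M-1}$ of $Z^*$. Let $\beta^+$ and $\beta^-$ be this vector with its last and its first entry repeated, respectively. If $W(\alpha)=F$, then $\alpha\vee\beta^+$ has an empty cluster and hence value at least $G$. So $W(\alpha\wedge\beta^+)=F$. In the same way $(\alpha\wedge\beta^+)\vee\beta^-$ has value $F$. We may therefore choose $O_1,\dots,O_M$ with $\beta_{i-1}\le\alpha_i\le\beta_i$ for $1\le i<M$.

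Then $X$ is the disjoint union of the blocks

$$P_{2i-1}=O_i\cap C_i,\qquad P_{2i}=C_i\cap O_{i+1}\qquad(1\le i<M).$$

Put $P_r=\emptyset$ for other $r$. Let $\zeta_{2i-1}=m_i$ and let $\zeta_{2i}$ be the centroid of $C_i$. Define

$$g_r=\sum_{x\in P_r}\big(|x-\zeta_r|^2+|x-\zeta_{r+1}|^2\big),\qquad \hat g_r=g_{r-2}+\dots+g_{r+2}.$$

Then $\sum_r g_r=F+G$ and $|P_r|\,|\zeta_r-\zeta_{r+1}|^2\le2g_r$.

Order the blocks by size, breaking ties by index. Call $r\in\{1,\dots,2M-2\}$ a *peak* if $P_r$ is larger than both its neighbors, and *expensive* if $\hat g_r>5(F+G)/(t+1)$. No two peaks are adjacent, and at most $t$ indices are expensive. Call all other indices of $\{0,\dots,2M-1\}$ *usable*.

Since $0$ and $2M-1$ are usable, there are consecutive usable indices $u<v$ with $u$ even and $v$ odd. Write $v-u-1=2j$. Each adjacent pair of indices between $u$ and $v$ contains an expensive one, so $j\le t$.

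Let $H$ consist of the $\zeta_r$ with $r$ odd in $(u,v]$ and the $\zeta_r$ with $r$ even outside $(u,v]$. This is a $j$-jump extension. Let $H'$ consist of the other $M-1$ points $\zeta_r$. For $r\ne u,v$, one of $\zeta_r,\zeta_{r+1}$ is in $H$ and the other is in $H'$. So $P_r$ contributes at most $g_r$ to $f(H)+f(H')$.

Let $r\in\{u,v\}$ with $P_r\ne\emptyset$. This block contributes at most $g_r$ to $f(H)$. As $r$ is not a peak, $P_r$ has a larger neighbor. If that neighbor is the other one of $P_u,P_v$, it has a larger neighbor in turn. Thus in one or two steps, through blocks at least as large as $P_r$, we reach a block one of whose two centroids is in $H'$. By the triangle and Cauchy–Schwarz inequalities, $P_r$ contributes to $f(H')$ at most $3(g_r+2\sum g_{r'})\le6\hat g_r$, where $r'$ runs over those one or two blocks.

Hence $f(H)+f(H')\le F+G+60(F+G)/(t+1)$. Since $f(H')\ge G$, the result follows. □

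These bounds cannot be improved, apart from their constants.

**Theorem 1** *There are absolute constants $0<c<K$ such that, for all $t\ge0$,*

$$\frac c{t+1}\le\varepsilon_1(t)\le\frac K{t+1},\qquad\frac c{\sqrt{t+1}}\le\varepsilon_d(t)\le\frac K{\sqrt{t+1}}\quad(d\ge2).$$

*The upper bounds need only one iteration of k-means. The lower bounds hold for any number of iterations, on instances with $M\le64(t+1)$.*

*Proof.* Proposition 1 covers any bounded range of $t$, so for the upper bounds we may assume that $t$ is large.

If $\Delta\le F/\sqrt{t+2}$, any extension without jumps has error at most $G\le(1+1/\sqrt{t+2})F$. Otherwise $G/\Delta\le2\sqrt{t+2}$, and Proposition 2 gives a relative excess of at most $880/\sqrt{t+2}$.

Let $d=1$. If $G\le2F$, Proposition 3 gives a relative excess of at most $180/(t+1)$. Otherwise $G/\Delta<2$, and Proposition 2 gives at most $880/(t+2)$.

The lower bounds are proved in the Appendix. □

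Equivalently, to guarantee a ratio $1+\varepsilon$ as $\varepsilon\to0$, the number of jumps needed is $\Theta(1/\varepsilon)$ on the line and $\Theta(1/\varepsilon^2)$ in all higher dimensions.

## 5. Global k-Means with a Bounded Number of Jumps

Lemma 2 assumes only stability, so it also applies when no optimal partition is known. Start from the centroid of $X$, and for $k=2,\dots,M$ proceed as follows:

(i) add one center, for instance as global k-means does, and apply k-means;

(ii) replace a center by an entity in the way that decreases $f$ most, and apply k-means; do this $t_0$ times, stopping early if no replacement decreases $f$.

**Theorem 2** *With $t_0=10^6$, for every $X$ and every $k\le M$, the error at the end of stage $k$ is at most $36f_k$.*

*Proof.* Use the notation of Section 3 with $k$ in place of $M$. We claim that if $Z$ is stable, has $k$ centers and satisfies $G>36F$, then some replacement decreases $f$ by at least $\Delta/22272$. By induction, stage $k$ starts with an error of at most $36F+36\Delta$. Since $36\cdot22272<t_0$, the claim proves the theorem.

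Let $S'=S\cup\{i:\rho_i>R_i/144\}$. By Lemma 2,

$$|S'|\le1856\,G/\Delta,\qquad\sum_{i\notin S'}n_i\rho_i^2\le G/12.$$

We use the test exchanges of Arya et al. (2004) and Kanungo et al. (2004), but only for the indices in $S'$. If a center equals $z_i$ for exactly one $i$, assign it to that $i$. If $r$ indices remain, then $r$ centers remain, and at least $r/2$ of them equal no $z_j$. Assign these to the remaining indices, each at most twice. The center assigned to $i$ is then different from $z_j$ for all $j\neq i$.

For $i\in S'$, replace the assigned center by an entity of $O_i$ nearest to $m_i$. This entity serves $O_i$ at cost at most $2\sigma^2(O_i)$. Send every other entity $x$ of the deleted center to $z_j$, where $x\in O_j$. This increases its cost by $\|x-z_j\|^2-\operatorname{dist}(x,Z)^2\ge0$. By (2), these quantities sum over all of $X$ to

$$F+\sum_j n_j\rho_j^2-G\le2F+2\sqrt{FG},$$

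and each occurs in at most two exchanges.

The clusters $O_i$ with $i\notin S'$ contribute at most $\sum_{i\notin S'}\sigma^2(O_i)+G/12$ to $G$. The decreases obtained for $i\in S'$ therefore sum to at least

$$G-\frac G{12}-2F-2\big(2F+2\sqrt{FG}\big)>\frac G{12}.$$

Dividing by $|S'|$ proves the claim. □

We have not tried to make $t_0$ small. The point is that it does not depend on $M$, $N$, $d$ or the spread of the data.

## 6. Conclusions

Starting from an optimal $(M-1)$-partition, a number of jumps proportional to $M$ may be needed to reach an optimal $M$-partition, even on the line. To come within a factor $1+\varepsilon$, the number needed depends on $\varepsilon$ alone. It is of order $1/\varepsilon$ for $d=1$ and $1/\varepsilon^2$ for $d\ge2$. In this respect the plane is already as hard as any higher dimension.

Two limitations should be kept in mind. The upper bounds of Theorem 1 choose the new positions in $\mathbf R^d$ with knowledge of an optimal $M$-partition, so they describe the neighborhood rather than a way to search it. The lower bounds, which hold a fortiori for centroid-to-entity jumps, use points of very large multiplicity. We do not know whether they persist when $N$ is polynomial in $t$. The least $t_0$ for which the heuristic of Section 5 has a bounded ratio is also left open.

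## Appendix

### Proof of the Lower Bounds in Theorem 1

Both examples are trees, with a heavy point at each node and a light point near the middle of each edge. With $M-1$ centers, each light point joins the node below it. With one more center, it pays to pass every light point to the node above, which allows a small gain at each leaf. We show that $t$ jumps followed by k-means miss at least half of these gains.

We use rational weights, which become multiplicities after scaling. Throughout, $\mu>0$ is a sufficiently small rational constant, independent of $t$ and $d$.

### A.1 The Instances

Let $b=1$ if $d=1$, and $b=2$ otherwise. The data lie in a plane, identified with $\mathbf C$, and on its real axis if $b=1$. All balls are closed balls of $\mathbf R^d$.

Take the complete $b$-ary tree of depth $L\ge1$, with root $0$. Put $h_0=0$ and $a_0=1$. For a child $w$ of $v$ let $h_w=h_v+a_w$, where

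$$a_w=a_v/10\quad(b=1),\qquad a_w=a_ve^{\pm i\pi/6}/10\quad(b=2).$$

In the *frame of $v$*, a point $x$ has coordinate $(x-h_v)/a_v$ and weights are multiplied by $|a_v|^2$. Errors do not depend on the frame.

Let $\mu_0=100\mu$ and $\mu_\ell=\mu b^{-\lfloor\ell/2\rfloor}$ for $\ell\ge1$. Then

$$\mu^2\le b^\ell\mu_\ell^2\le2\mu^2\qquad(\ell\ge1). \tag{3}$$

Let $\kappa=1$ if $b=1$ and $\kappa=\sqrt3/2$ if $b=2$. Put $\theta_0=1/2$, and for $\ell\ge1$ define $\theta_\ell\in(0,1)$ by

$$\frac{\theta_\ell^2}{1+\mu_\ell}=(1-\theta_\ell)^2\Big(1-\frac{100b\kappa^2\mu_\ell}{1+100b\mu_\ell}\Big). \tag{4}$$

Expanding gives

$$1-2\theta_\ell=(100b\kappa^2-1)\mu_\ell/4+O(\mu_\ell^2). \tag{5}$$

In particular $|\theta_\ell-1/2|\le0.001$.

A node $v$ of level $\ell$ carries the following objects, described in its frame, where $s=1/200$:

- a *hub* $h_v=0$ of weight 1, and a *light point* $p_v=-\theta_\ell$ of weight $\mu_\ell$;
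- if $v$ is a leaf, a light point $q_v=s$ of weight $\mu_L$, and an *end site* at $s\big(1+\sqrt{1-\mu_L/2}\big)$;
- if $v$ is a leaf and $b=2$, two *guard sites* at $10se^{\pm i\pi/4}$.

If $b=2$, perturb the sites slightly so that none is equidistant from two others. Choose a unit vector $\omega$ in the plane orthogonal to no difference of sites, with $\omega=1$ if $b=1$. At each site $B$ place two data points $B\pm\xi\omega$, called *anchors*. Hubs and anchors are the *heavy* points, and $M-1$ is their number.

The *home* of a hub is the ball about it of radius $10^{-5}$ in its frame. The home of an anchor is the ball about it of radius $\xi'$. For a leaf $v$, let $D_v$ be the ball about $q_v$ of radius $s\sqrt{1-\mu_L/4}$ in the frame of $v$.

The *price* of $p_v$ is $\sigma^2(\{h_v,p_v\})$. The price of $q_v$ is the smaller of the errors of its pairs with the two anchors of its end site. Let $\gamma_v$ be the price of $q_v$ minus $\sigma^2(\{h_v,q_v\})$, and let $\gamma=\mu_L^2s^2/3$.

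Choose the perturbation, then $\xi$, then $\xi'$ sufficiently small. Finally give the anchors large, rapidly increasing weights. This ensures the following properties.

**(A1)** Sites are more than $10\xi$ apart, $\xi'<\xi/10$, and $D_v$ contains both homes of the end site of $v$.

**(A2)** Each anchor has weight at least $1/\xi'^2$. A cluster containing anchors has its centroid in the home of the heaviest one.

**(A3)** If $z,z'$ lie in the homes of two distinct anchors outside a site $B$, then the same one of $z,z'$ is strictly nearer to both anchors of $B$.

**(A4)** $\gamma<\gamma_v<2\gamma$ for every leaf $v$.

Property (A3) comes from the perturbation when the two anchors belong to different sites, and from the choice of $\omega$ when they belong to the same site. For (A4), the limiting value of $\gamma_v$ is

$$\mu_Ls^2\Big(1-\frac{\mu_L}2-\frac1{1+\mu_L}\Big)=\Big(\frac12+O(\mu)\Big)\mu_L^2s^2.$$

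We regard $p_v$ as lying on the edge from $h_v$ to its parent hub, and $q_v$ as lying on an edge from $h_v$ to the end site. The edge of $p_0$ has only the end $h_0$. In the frame of $v$, let the *reach* of $p_v$ and of $q_v$ be the balls about them of radii $0.502$ and $1.1s$. Each reach contains the homes at the ends of its edge. The *territory* $T_v$ is the ball of radius $1/8$ about $h_v$.

If $v$ is a leaf, $T_v$ contains the reach of $q_v$ and the homes of its anchors. Otherwise $T_v$ contains $T_w$ and the reach of $p_w$ for each child $w$. The reach of $p_v$ lies in $\operatorname{Re}x\le0.003$, so it misses the homes of the anchors of $v$. Each $T_w$ lies in $\operatorname{Re}x\ge0.07$, so it misses that reach and the home of $h_v$. If $b=2$, then $T_w$ also misses the territory and the reach of its sibling, because $0.1>0.025$ and $0.1\sin(\pi/3)>0.0502+0.0125$.

By induction from the root, $T_v$ meets only homes and reaches that belong to the subtree of $v$. Consequently:

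**(G)** Homes are disjoint, and a reach meets only the homes at the ends of its edge. Two reaches meet only if their edges share a hub, so no point lies in more than three reaches.

### A.2 Errors of Partitions

Call a cluster *regular* if it consists of one heavy point and possibly some light points of the incident edges. Its *reduced error* is its error minus the prices of its light points.

**Lemma 3** *The reduced error of $\{h_v,q_v\}$ is $-\gamma_v$. All other regular clusters have nonnegative reduced error. More precisely, the reduced error is*

*(a) zero for $\{h_v,p_v\}$, and for $h_v$ together with the points $p_w$ of all its children;*

*(b) at least $4j\mu_{\ell+1}^2$ for $h_v$, $p_v$ and $j$ of these points $p_w$, where $v$ has level $\ell$;*

*(c) positive for $\{h_v,p_v,q_v\}$.*

*Proof.* The claims for singletons, clusters of anchors, $\{h_v,q_v\}$ and $\{h_v,p_v\}$ hold by definition. Work in the frame of $v$. For a set $A$ of light points with weights $w_x$, total weight $w_A$ and moment $J_A=\sum w_xx$, we have

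$$E(A):=\sigma^2(\{h_v\}\cup A)=\sum_{x\in A}w_x|x|^2-\frac{|J_A|^2}{1+w_A}.$$

Put $\nu=\mu_{\ell+1}$ and $\varphi=1-\theta_{\ell+1}$. Each $p_w$ has weight $100\nu$, modulus $\varphi/10$ and real part $\kappa\varphi/10$. All $b$ of them together give

$$E=b\nu\varphi^2\Big(1-\frac{100b\kappa^2\nu}{1+100b\nu}\Big),$$

which by (4) is the sum of their prices. This proves (a). If $b=2$, the hub with a single $p_w$ has reduced error $\nu\varphi^2\big(\frac{150\nu}{1+200\nu}-\frac{100\nu}{1+100\nu}\big)\ge0$.

For disjoint sets $A,A'$, the formula for $E$ gives

$$E(A\cup A')-E(A)-E(A')\ge-\frac{2\langle J_A,J_{A'}\rangle}{1+w_A+w_{A'}}.$$

Take $A=\{p_v\}$. If $A'$ consists of $j$ points $p_w$, the right side is $(5\kappa+O(\mu))j\mu_\ell\nu\ge4j\nu^2$. If $A'=\{q_v\}$, it is $(1+O(\mu))\mu_L^2s>\gamma_v$. This proves (b) and (c). □

In a given partition, call a leaf $v$ *open* if $\{h_v,q_v\}$ is a cluster and no ancestor $u$ of $v$ has $h_u$ and $p_u$ in the same cluster. Otherwise call it *closed*. Let $Y$ be the sum of all prices. By (3),

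$$Y=O(\mu L)\quad(b=1),\qquad Y=O(\mu2^{L/2})\quad(b=2). \tag{6}$$

**Lemma 4** *We have $f_{M-1}=Y$. Every optimal $(M-1)$-partition has one centroid in each home and contains all the clusters $\{h_v,p_v\}$. For any $M$ centers $Z$ and any allocation to nearest centers,*

$$f(Z)\ge f_M+\gamma\cdot(\text{number of closed leaves}).$$

*Proof.* First consider a partition of $X$, or of $X\setminus\{p_0\}$, into regular clusters. Call a node $w$ with parent $u$ a *conflict* if $h_u,p_u,p_w$ are in one cluster. By Lemma 3(b), each conflict of level $\ell$ accounts for a reduced error of at least $4\mu_\ell^2$. By (3) and (A4), the $\gamma_v$ in its subtree sum to at most $2\gamma b^{L-\ell}<\mu_\ell^2$.

Suppose $\{h_v,q_v\}$ is a cluster but $v$ is closed. Take the lowest ancestor $u$ with $h_u$ and $p_u$ together. Its child towards $v$ is a conflict. Therefore

$$\text{total reduced error}\ \ge\ -\sum_{v\text{ open}}\gamma_v, \tag{7}$$

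and the inequality is strict if there is a conflict.

Now let $Z$ have at most $M$ centers, and suppose $k$ homes contain no center. Adding a center at each of these $k$ heavy points decreases $f$ by at least $10^{-10}k$. Select for each heavy point a nearest center, which lies in its home. Call the other centers *spare*. There are at most $k+1$ of them.

Deleting the spare centers affects only light points, and each light point is served from within its reach both before and after. So its cost is at most $25.21\mu$ if it is $p_0$, and at most $0.26\mu$ otherwise. By (G), the deletion costs at most $26\mu$ per spare center. We take $52\mu<10^{-10}$. Then $k\ge1$ implies $f(Z)>f_{M-1}$.

An optimal set of $M-1$ centers thus has one center in each home, and by (G) its clusters are regular. Since $p_0$ is with $h_0$, no leaf is open, and (7) gives $f_{M-1}\ge Y$. The value $Y$ is attained by putting each $p_v$ with $h_v$ and each $q_v$ with its better anchor. Equality excludes conflicts, so by induction from the root each $p_v$ is with $h_v$. By Lemma 3(c), no $q_v$ joins them. This proves the first two statements.

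For $M$ clusters, put $p_0$ alone, every other $p_v$ with its parent hub and every $q_v$ with $h_v$. Let $P=25\mu/(1+100\mu)\ge24\mu$ be the price of $p_0$. Lemma 3 gives

$$f_M\le Y-P-\sum_v\gamma_v. \tag{8}$$

Let $|Z|=M$. If $k\ge1$, then $f(Z)>Y$. If $k=0$ and the spare center is at distance at least $1/4$ from $p_0$, deleting it costs at most $(25.21-6.25+0.78)\mu<20\mu$. In both cases

$$f(Z)\ge Y-20\mu\ge f_M+4\mu\ge f_M+\gamma b^L.$$

In the remaining case the spare center is within $1/4$ of $p_0$. All homes and all other reaches lie in $T_0$. So the spare center has the cluster $\{p_0\}$, and the other clusters are regular. The claim now follows from (7), (8) and (A4). □

It remains to show that many leaves stay closed throughout k-means.

### A.3 The Line

**Example 1** *Let $b=1$ and $L=4t+4$, so that $M=4t+8$.*

Consider a node $v$ of level $1,\dots,L-1$, with child $w$, and work in its frame. Here $\theta_\ell=\theta$ does not depend on $\ell\ge1$. The data are $p_v=-\theta$, $h_v=0$, $p_w\approx0.05$, some points in $(-\infty,-1]$ and some points in $[0.1,0.1125]$. We claim that k-means preserves the following condition:

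**(I)** The interval $(-1,0.03)$ contains exactly one center $z$, this center lies in $[-0.02,6\mu]$, and $[0.09,0.12]$ contains a center.

Assume (I). Then $h_v$ is allocated to $z$. So is $p_v$, because $\theta+6\mu<1-\theta$ by (5). No point of $[0.1,0.1125]$ is allocated to $z$.

The cluster of $z$ has weight at least 1. Its only possible point with positive coordinate is $p_w$, whose moment is less than $6\mu$. The $j$-th ancestor hub has weight $100^{-j}$ and modulus less than $10^j/9$. Its light point has weight at most $100\mu\cdot100^{-j}$ and modulus less than $10^j$. So the negative moments total at most $1/81+O(\mu)<0.02$ in absolute value, and $z$ stays in $[-0.02,6\mu]$.

The Voronoi cell of any other center is an interval that excludes $h_v$ and $p_v$. Its cluster therefore lies in $(-\infty,-1]$ or in $[0.04,\infty)$, and the center does not enter $(-1,0.03)$. Finally, by (A2), the cluster of the heaviest anchor has its centroid in $[0.09,0.12]$. This proves the claim.

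By Lemma 4, $Z^*$ satisfies (I) at all $4t+3$ nodes considered. In an extension, (I) still holds at $v$ if the centroids belonging to $v$ and $w$ are kept and no new center lies in $(-1,0.03)$. The intervals of nodes two or more levels apart are disjoint. So each deletion or addition rules out at most two nodes, and a $t$-jump extension rules out at most $4t+2$.

At a remaining node, $h_v$ and $p_v$ are together in every iteration. The only leaf is therefore always closed. By Lemma 4 and (6), the relative excess is at least

$$\gamma/Y=\Omega\big(1/(t+1)\big).$$

### A.4 The Plane and Higher Dimensions

**Example 2** *Let $b=2$ and let $L$ be least with $2^L\ge4t+2$, so that $M=2^{L+3}\le64(t+1)$.*

Run k-means from any $t$-jump extension. An anchor that has lost its center may drag away another center, so we first bound this effect. Call an anchor *occupied* when its home contains a center. Call a site *empty* when neither of its anchors is occupied, and *damaged* once one of them has been unoccupied at some time.

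**Lemma 5** *At most $t$ sites are ever damaged.*

*Proof.* Let $\Phi$ be the number of damaged sites plus the number of empty sites. Initially $\Phi\le t$. We show that an iteration does not increase $\Phi$.

An occupied anchor $a$ is allocated to a center in its home. By (A2), this center moves to the home of the heaviest anchor $\psi(a)$ of its cluster. Distinct occupied anchors are in distinct clusters, so $\psi$ is injective.

If $\psi(a)$ belongs to a site $B$ other than that of $a$, then $B$ was empty. Otherwise, by (A1), $\psi(a)$ would have had a nearer center. By (A3), no two occupied anchors are mapped into the same empty site.

Hence, if $r$ of these centers change site, $r$ empty sites cease to be empty. On the other hand, a site from which $j$ of them leave increases its contribution to $\Phi$ by at most $j$. So $\Phi$ does not increase. □

The balls $D_v$ are disjoint. So for all but at most $2t+1$ leaves $v$, the three sites of $v$ are never damaged and no new center is placed in $D_v$. Fix such a leaf and work in its frame. We claim that $D_v$ always contains exactly two centers, one in each home of the end site.

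This holds initially, by (G) and because $D_v$ lies in $\operatorname{Re}x>0$ while the centroid of $\{h_v,p_v\}$ does not. Suppose it holds before an iteration. Then the two anchors of the end site are allocated to their respective centers, and $q_v$ is allocated to one of these. Since the site is never damaged, it is enough to show that no other center $z$ moves to a point $g\in D_v$.

Suppose one does. By (A2), its cluster contains no anchor. The centroid $g$ lies in the Voronoi cell of $z$, which is convex, and $D_v$ contains a center. Hence $\|g-z\|\le2s$, and so $\|z\|\le4s$.

Since $\operatorname{Re}g>0$, the cluster contains a point $x$ with $\operatorname{Re}x>0$. This point is not $h_v$, $p_v$, $q_v$ or an anchor. It therefore lies outside $T_v$, that is, $|x|>25s$. One of the points $A=10se^{\pm i\pi/4}$ makes an angle of at most $\pi/4$ with $x$, and then

$$|x-A|^2\le|x|^2-14s|x|+100s^2\le(|x|-5s)^2.$$

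The guard site is undamaged, so some center is at distance less than $s$ from $A$. Its distance from $x$ is less than $|x|-4s\le\|x-z\|$. This contradicts the allocation of $x$ to $z$, and proves the claim.

Thus $q_v$ always shares a cluster with an anchor, and $v$ is always closed. At least $2^L-(2t+1)\ge2^{L-1}$ leaves are closed in every iteration. By Lemma 4, (3) and (6), the relative excess is at least

$$\frac{2^{L-1}\gamma}{Y}\ge\frac{\mu^2s^2}{6Y}=\Omega(2^{-L/2})=\Omega\big(1/\sqrt{t+1}\big).$$

Centers were allowed anywhere in $\mathbf R^d$, so this holds for every $d\ge2$ with the same constant. The proof of Theorem 1 is complete. □
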